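# $Q$ statistics in Mahalanobis depth: limit theory without moments and sharp conditions for the variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $Q$ statistic of Liu and Singh (1993) compares two multivariate samples through data depth. Its minimum, maximum, sum and product variants were introduced to gain power. For the Mahalanobis depth, the existing null theory needs a consistent sample depth, and the classical theorem assumes four moments. We ask how many moments each statistic really needs. The answer is zero, two or four. The $Q$ statistic and the squared minimum statistic keep their usual null limits for every distribution with a density, even when the sample mean and covariance do not converge. In a class containing all multivariate elliptical densities, the maximum statistic is asymptotically $\chi^2_1$ if and only if the truncated second moment is slowly varying. For smooth densities in this class, the sum and product statistics have the rate $m^{-1}$ if and only if the fourth moment is finite. The joint law of the two $Q$ statistics is governed by the Spearman correlation of the DD-plot, which yields a maximum test that is valid without moments.

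## 1 Introduction

Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent samples in $\mathbb R^d$, with empirical distributions $F_m$ and $G_n$. The homogeneity problem is to test
$$H_0:F=G\quad\text{vs}\quad H_1:F\ne G.$$
A depth function orders points from the centre outward and so makes rank tests available. The simplest is the Mahalanobis depth
$$D(x;F_m)=\big[1+(x-\bar X)'S_X^{-1}(x-\bar X)\big]^{-1},$$
where $\bar X$ and $S_X$ are the mean and covariance of $F_m$. It is the depth used throughout this paper. For $d=1$ it gives the same ranks as the Euclidean depth.

The statistic of Liu and Singh [14] is
$$Q(F_m,G_n)=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n1\{D(X_i;F_m)\le D(Y_j;F_m)\}.$$
With $\sigma_{mn}^2=(1/m+1/n)/12$, put
$$Z_1=\frac{Q(F_m,G_n)-1/2}{\sigma_{mn}},\qquad Z_2=\frac{Q(G_n,F_m)-1/2}{\sigma_{mn}}.$$
Shi et al. [20] proposed the maximum statistic $M_{m,n}=\max(Z_1^2,Z_2^2)$. Chen et al. [3] proposed the minimum statistic $M^*_{m,n}=-\min(Z_1,Z_2)$, and the sum and product of the two $Q$ statistics.

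Liu and Singh [14] proved that $Z_1$ is asymptotically standard normal under $H_0$ when fourth moments are finite. Zuo and He [23] and Gnettner et al. [11] treated general depths whose sample versions converge at the rate $m^{-1/2}$. In that setting $Z_1$ and $Z_2$ are asymptotically opposite [11]; see also [24]. Gao et al. [9] gave conditions for the sharper relation
$$Q(F_m,G_n)+Q(G_n,F_m)-1=O_p(m^{-1}),\tag{1}$$
and concluded that $M_{m,n}$ and $(M^*_{m,n})^2$ share the limit $\chi^2_1$. Their expansion is developed further in [1].

All these arguments compare $D(\cdot;F_m)$ with $D(\cdot;F)$. Yet heavy tails are a main reason for choosing a rank test, and for Cauchy data $D(\cdot;F)$ does not exist. This leads to three questions:

- Does the normal limit of the $Q$ statistic survive when there is no population depth to estimate?
- What is then the joint law of the two $Q$ statistics, and how should the variants be calibrated?
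- Exactly which distributions give the $\chi_1^2$ limit of $M_{m,n}$, and which give (1)?

The table summarizes the answers. The assumptions are listed in Section 2.3.

| Null behaviour | Moment condition | Assumptions |
|---|---|---|
| $Z_1\to\mathcal N(0,1)$ and $(M^*_{m,n})^2\to\chi_1^2$ | none | A1 |
| $M_{m,n}\to\chi_1^2$ | iff the truncated second moment is slowly varying | A1–A3 |
| Rate (1) | iff the fourth moment is finite | A1–A4 |

The usual treatment of estimated parameters, as in Randles [17], replaces the estimator by its limit. Rank sums with trained scores have also been handled by sample splitting or by cross-fitting under stability assumptions [2]. Here the estimator may have no limit, and it is computed from the observations being ranked. We place all Mahalanobis rankings in a compact space and show that any randomness persisting in the ranking comes from the remote observations. It is therefore asymptotically independent of the rank sums. The prototype of this phenomenon is the independence of the normal and non-normal components of a bivariate stable limit [18], but we assume no tail regularity. Our criterion for $M_{m,n}$ is an analogue of the theorem of Giné, Götze and Mason [10] on Student's statistic.

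Section 2 presents the two tools, the assumptions and the results. Section 3 illustrates them on Student and stable distributions, and Section 4 concludes. The lemmas and proofs are in the Appendix.

## 2 Asymptotic theory of the $Q$ statistic

From now on $F=G$, $X\sim F$, the dimension $d$ is fixed, $m,n\ge d+2$ and $N=m+n$. We write $Fg=\int g\,dF$ and
$$\mathbb Gg=(F_mg-G_ng)/\sigma_{mn}.$$
The pooled empirical distribution is $H_N$. Euclidean and Frobenius norms are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|$.

### 2.1 Hoeffding decomposition at the estimated depth

Define the compact space and the scores
$$\Theta=\{(A,b):A\succeq0,\ b\in\mathbb R^d,\ |A|^2+|b|^2=1\},\qquad q_{(A,b)}(x)=x'Ax-2b'x.$$
Each $q_\theta$ is a nonconstant polynomial. Its sublevel sets are ellipsoids or limits of ellipsoids, such as slabs and halfspaces.

Let $\theta_X\in\Theta$ be $(S_X^{-1},S_X^{-1}\bar X)$ divided by its norm, and define $\theta_Y$ likewise. Then $D(\cdot;F_m)$ is a strictly decreasing function of $q_{\theta_X}$. Put
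$$h_\theta(x,y)=1\{q_\theta(x)\ge q_\theta(y)\},\qquad r_\theta(x)=Fh_\theta(x,\cdot),\qquad \hat r_\theta(x)=H_Nh_\theta(x,\cdot).$$

If $F$ has a density, then $r_\theta(X)$ is uniform on $[0,1]$, and
$$(F_m\otimes G_n)h_\theta-\tfrac12=(F_m-G_n)r_\theta+\Delta(\theta),\qquad \Delta(\theta)=\big[(F_m-F)\otimes(G_n-F)\big]h_\theta .$$
Ties among the sample depths have probability zero, and Lemma 1 bounds $\Delta$ uniformly in $\theta$. Hence
$$Z_1=\mathbb Gr_{\theta_X}+O_p(N^{-1/2}),\qquad Z_2=-\mathbb Gr_{\theta_Y}+O_p(N^{-1/2}).\tag{2}$$

We measure the agreement of two rankings by
$$\rho(\theta,\vartheta)=12\operatorname{Cov}\big(r_\theta(X),r_\vartheta(X)\big)=1-6F(r_\theta-r_\vartheta)^2,\qquad \hat\rho=1-6H_N(\hat r_{\theta_X}-\hat r_{\theta_Y})^2 .$$
Up to $O(N^{-2})$, $\hat\rho$ is Spearman's correlation between $D(\cdot;F_m)$ and $D(\cdot;G_n)$ over the pooled sample. These pairs of depths form the DD-plot of Liu et al. [13].

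### 2.2 Separation of bulk and tail

For a radius $R\to\infty$, let $\mathcal T$ be the $\sigma$-field generated by all $X_i1\{|X_i|>R\}$ and $Y_j1\{|Y_j|>R\}$. Lemma 2 shows that $\theta_X$ is within $O_p(R^2m^{-1/2})$ of a $\mathcal T$-measurable variable, however large or ill-conditioned $S_X$ is. Lemma 3 shows that $\mathbb Gg$ is asymptotically independent of $\mathcal T$ for bounded $g$. These two facts take the place of consistency.

### 2.3 Assumptions

- **A1.** $F$ has a Lebesgue density $f$.
- **A2.** $d\ge2$, and either $E|X|<\infty$ or $X$ is centrally symmetric. We take the mean, or the centre of symmetry, as the origin.
- **A3.** For some $c>0$, the matrix $\Psi(t)=E\big[XX'/(t+|X|^2)\big]$ satisfies $\Psi(t)\succeq c\,\{\operatorname{tr}\Psi(t)\}I_d$ for all $t>0$.
- **A4.** $f$ is continuously differentiable, and $f(x)+(1+|x|)|\nabla f(x)|\le C(1+|x|)^{-d}$.

**Remark 1.** Theorem 1 and its corollaries use only A1. A3 says that the tails have comparable weight in all directions. Even together, A1–A4 do not require a finite moment of any order.

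### 2.4 Asymptotic distributions

**Theorem 1.** *Assume A1 and let $m,n\to\infty$ at any relative rate. The law $F$ may depend on $(m,n)$, provided it converges weakly to a law $F_\infty$ with a density. Then every subsequence has a further subsequence along which*
$$(Z_1,Z_2,\hat\rho)\xrightarrow{d}(\xi_1,\xi_2,\varrho),\qquad (\xi_1,\xi_2)\mid\varrho\ \sim\ \mathcal N\left(0,\begin{pmatrix}1&-\varrho\\-\varrho&1\end{pmatrix}\right).$$

The marginal laws of $\xi_1$ and $\xi_2$ do not involve $\varrho$, which answers the first question.

**Corollary 1.** *Under the conditions of Theorem 1,*
$$\Big[\frac1{12}\Big(\frac1m+\frac1n\Big)\Big]^{-1/2}\Big[Q(F_m,G_n)-\frac12\Big]\xrightarrow{d}\mathcal N(0,1).$$

**Remark 2.** Because $F$ may vary, the convergence in Corollary 1 is uniform over every weakly compact family of laws with densities. It also survives contamination by arbitrary densities, as long as the contaminated fraction tends to zero, however slowly.

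### 2.5 Verifications of assumptions

All laws in these examples are assumed to have a density.

**Example 1 (Finite variance).** If $E|X|^2<\infty$, then $(1+t)\Psi(t)$ extends to a continuous function on $[0,\infty]$ with positive definite values. So A2 and A3 hold for $d\ge2$.

**Example 2 (Elliptical laws).** For a spherical law, $\Psi(t)$ is a multiple of $I_d$. An invertible linear map changes $t+|x|^2$ by a factor bounded above and below, so it preserves A3. Thus all elliptical laws with $d\ge2$ satisfy A2 and A3. The Student densities $f(x)\propto(1+|x|^2/\nu)^{-(\nu+d)/2}$ also satisfy A4, for every $\nu>0$.

**Example 3 (Independent coordinates).** Let $X$ have $d\ge2$ i.i.d. coordinates. If they are symmetric, $\Psi(t)$ is again a multiple of $I_d$. If they have mean zero and infinite variance, the diagonal entries of $t\Psi(t)$ are equal and tend to infinity, while the other entries stay bounded. A2 and A3 hold in both cases.

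### 2.6 Some variants

Fix $\alpha\in(0,1)$ and define $z_\alpha$ by $P(|\mathcal N(0,1)|>z_\alpha)=\alpha$. Let $c_\alpha(\rho)$ be the $(1-\alpha)$-quantile of $\max(\xi_1^2,\xi_2^2)$ for a standard bivariate normal pair with correlation $-\rho$.

**Corollary 2.** *Under the conditions of Theorem 1:*

*(i) $(M^*_{m,n})^2\xrightarrow{d}\chi_1^2$.*

*(ii) Every limit point of $P(M_{m,n}>z_\alpha^2)$ lies in $[\alpha,\,1-(1-\alpha)^2]$. This probability tends to $\alpha$ if and only if $|\hat\rho|\xrightarrow{p}1$.*

*(iii) $P\{M_{m,n}>c_\alpha(\hat\rho)\}\to\alpha$.*

Thus the usual maximum test can be liberal, and replacing $z_\alpha^2$ by $c_\alpha(\hat\rho)$ repairs it for every density.

We next determine when no repair is needed. In Theorems 2 and 3, $F$ is fixed, $m$ runs through all large integers, and $n=n(m)$ with $m/n$ tending to a positive constant. Put
$$L(t)=E\big[|X|^2\,1\{|X|\le t\}\big].$$

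**Theorem 2.** *Under A1–A3, the following are equivalent:*

*(a) $M_{m,n}\xrightarrow{d}\chi_1^2$;*

*(b) $M^*_{m,n}\xrightarrow{d}|\mathcal N(0,1)|$;*

*(c) $Q(F_m,G_n)+Q(G_n,F_m)-1=o_p(m^{-1/2})$;*

*(d) $L$ is slowly varying at infinity.*

*If (d) fails, then $\limsup P(M_{m,n}>z_\alpha^2)>\alpha$ for every $\alpha\in(0,1)$.*

**Theorem 3.** *Under A1–A4, relation (1) holds if and only if $E|X|^4<\infty$. The same is true of the relation $Q(F_m,G_n)Q(G_n,F_m)-1/4=O_p(m^{-1})$. If $E|X|^4=\infty$ and $L$ is slowly varying, then*
$$m(1-\hat\rho)\xrightarrow{p}\infty\qquad\text{and}\qquad \frac{Q(F_m,G_n)+Q(G_n,F_m)-1}{\sigma_{mn}\sqrt{2(1-\hat\rho)}}\xrightarrow{d}\mathcal N(0,1).\tag{3}$$

**Remark 3.** The sufficiency of four moments in Theorem 3 is the target rate of Gao et al. [9], derived here without their conditional independence assumptions. The main new content is the necessity and the normal limit (3).

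## 3 Illustrations

### 3.1 Student distributions

Let $F$ be the Student law of Example 2, with $d\ge2$. The $Q$ test and the squared minimum test are asymptotically exact for every $\nu>0$. The usual maximum test is asymptotically exact if and only if $\nu\ge2$. The rate (1) holds if and only if $\nu>4$.

Suppose $2<\nu<4$. The traceless part of $XX'$ is in the domain of normal attraction of a nondegenerate stable law of index $\nu/2$. The distance $\delta$ in the proof of Theorem 3 therefore has exact order $m^{2/\nu-1}$. By (3) and (13), the left side of (1) has exact order $m^{2/\nu-3/2}$. Every power rate strictly between $m^{-1}$ and $m^{-1/2}$ occurs.

Suppose $\nu<1$. Then $m^{1-1/\nu}\bar X$ converges in law to a nonzero vector, and $m^{1-2/\nu}S_X$ converges in law to a positive definite matrix, by the series representation of stable limits [12]. Hence $|S_X^{-1}\bar X|/|S_X^{-1}|\xrightarrow{p}\infty$. By rotation invariance, $(\theta_X,\theta_Y)$ converges in law to $((0,u),(0,v))$, where $u,v$ are independent uniform unit vectors.

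It follows that $\varrho=\phi(u'v)$, where $\phi(s)$ is Spearman's correlation for the bivariate Student law with correlation parameter $s$. The function $\phi$ is continuous, vanishes at zero, and does not depend on $d$. So the limiting size of the usual maximum test tends to $1-(1-\alpha)^2$ as $d\to\infty$. The bound in Corollary 2(ii), which is $0.0975$ for $\alpha=0.05$, is therefore sharp.

### 3.2 Stable laws outside A2 and A3

No part of A2 or A3 can be deleted from Theorem 2. In each case below, (a) holds although (d) fails. Let $\zeta_1,\zeta_2$ be standard Cauchy and $\zeta_0$ standard normal, all independent.

- *Dimension one.* Let $X$ be symmetric stable with index less than 1. Then $|\bar X|$ and $|\bar Y|$ diverge, so the limiting scores are $\pm2x$ and $|\hat\rho|\xrightarrow{p}1$.
- *Unbalanced tails.* Let $X=(\zeta_0,\zeta_1)'$. The diagonal entries of $S_X$ tend to $1$ and $\infty$, its other entries are $O_p(1)$, and $\bar X=(o_p(1),O_p(1))'$. Both scores converge to $x_1^2$, so $\hat\rho\xrightarrow{p}1$.
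- *No mean and no symmetry.* Let $X=(|\zeta_1|,\zeta_2)'$, for which $\Psi(t)$ is a multiple of $I_2$. The matrix $S_X/m$ converges in law to a positive diagonal matrix. The first coordinate of $\bar X$ diverges, while the second is $O_p(1)$. Both scores converge to $-2x_1$, so $\hat\rho\xrightarrow{p}1$.

## 4 Conclusion and discussion

For the Mahalanobis depth, consistency is unnecessary for the null limit of the $Q$ statistic. Moments enter only through the agreement between the two rankings. The squared minimum statistic does not depend on this agreement, the maximum statistic requires it to be asymptotically perfect, and the rate $m^{-1}$ requires agreement to order $m^{-1/2}$.

We have not studied power, growing dimension, or the behaviour of the calibration $c_\alpha(\hat\rho)$ in finite samples. It also remains open whether Theorem 1 holds for the zonoid depth, or for the spatial depth standardized by the sample covariance. Their contours are not quadrics.

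## 5 Appendix

The positive constants $c,C$ may change from line to line.

### 5.1 Main lemmas and their proofs

Call a uniformly bounded class of functions *polynomial* if its $\epsilon$-covering numbers in $L^2(P)$ are at most $(C/\epsilon)^C$, for all probability measures $P$ and $0<\epsilon\le1$. We use four known results.

**(F1)** The indicators of the sets $\{g\ge0\}$, with $g$ in a finite-dimensional vector space, form a polynomial class. The constants depend only on the dimension [22, Section 2.6].

**(F2)** If every member $g$ of a polynomial class satisfies $Fg^2\le\epsilon^2\le1$, then [4, Corollary 5.1]
$$E\sup_g|\sqrt m(F_m-F)g|\le C\big\{\epsilon\sqrt{\log(2/\epsilon)}+m^{-1/2}\log(2/\epsilon)\big\}.$$

**(F3)** Let $\varepsilon_i,\tilde\varepsilon_j$ be independent random signs. Consider a finite set of $m\times n$ matrices $a$, containing $a^0$, with covering numbers $\mathsf n(s)$ in the Frobenius norm. Then [5, Section 5.1]
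$$E\max_a\Big|\sum_{i,j}a_{ij}\varepsilon_i\tilde\varepsilon_j\Big|\le|a^0|+C\int_0^\infty\log\mathsf n(s)\,ds.$$

**(F4)** For i.i.d. real variables $T_i$ and $\lambda>0$, Esseen's inequality [6] gives
$$P\Big(\Big|\sum_{i=1}^mT_i\Big|\le\lambda\Big)\le C\big\{m\lambda^{-2}E\big[|T_1-T_2|^2\wedge\lambda^2\big]\big\}^{-1/2}.$$
This extends to $d\times d$ random matrices, by applying it to the entry for which the expectation is largest.

Lemmas 1–3 are stated under the conditions of Theorem 1. The first is a standard $U$-process estimate; compare [15].

**Lemma 1.** *The class $\{r_\theta:\theta\in\Theta\}$ is polynomial, and*
$$E\sup_\theta|\Delta(\theta)|\le\frac C{\sqrt{mn}},\qquad E\sup_{\theta,x}|\hat r_\theta(x)-r_\theta(x)|+E|\hat\rho-\rho(\theta_X,\theta_Y)|\le\frac C{\sqrt N}.$$
*All constants depend only on $d$.*

**Proof of Lemma 1.** By (F1), the classes $\{h_\theta\}$ and $\{h_\theta(x,\cdot)\}$ are polynomial. Jensen's inequality gives
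$$\|r_\theta-r_\vartheta\|_{L^2(P)}\le\|h_\theta-h_\vartheta\|_{L^2(P\otimes F)}.$$
So $\{r_\theta\}$ and $\{(r_\theta-r_\vartheta)^2\}$ are polynomial too. The second bound follows from (F2) with $\epsilon=1$, applied to the pooled sample.

Symmetrizing first in one sample and then in the other gives
$$E\sup_\theta|\Delta(\theta)|\le\frac4{mn}E\sup_\theta\Big|\sum_{i,j}\varepsilon_i\tilde\varepsilon_jh_\theta(X_i,Y_j)\Big|.$$
The Frobenius distance between two matrices $(h_\theta(X_i,Y_j))$ is $\sqrt{mn}$ times the $L^2(F_m\otimes G_n)$ distance between the kernels. By (F3), the last expectation is at most $C\sqrt{mn}$. ∎

**Lemma 2.** *Let $R\to\infty$. There is a $\mathcal T$-measurable $\tilde\theta_X\in\Theta$ with $|\theta_X-\tilde\theta_X|=O_p(R^2m^{-1/2})$. The same holds for $\theta_Y$, with $n$ in place of $m$.*

**Proof of Lemma 2.** Put $e(x)=(1,x')'$ and
$$J=F_m[ee'],\qquad \tilde J=F\big[ee'1\{|x|\le R\}\big]+F_m\big[ee'1\{|x|>R\}\big].$$
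The matrix $\tilde J$ is $\mathcal T$-measurable, and $E|J-\tilde J|^2\le(1+R^2)^2/m$.

Fix a ball of positive $F_\infty$-measure. The integral of $ee'$ over this ball under $F$ converges to the integral under $F_\infty$, which is positive definite. Hence $\tilde J\succeq cI_{d+1}$ for large $m,n$.

Let $\Pi$ and $\tilde\Pi$ consist of the last $d$ rows of $J^{-1}$ and $\tilde J^{-1}$. Block inversion gives $\Pi=(-S_X^{-1}\bar X,\ S_X^{-1})$. If we identify $(A,b)$ with the matrix $(-b,A)$, then $\theta_X=\Pi/|\Pi|$. Set $\tilde\theta_X=\tilde\Pi/|\tilde\Pi|$. This lies in $\Theta$, because $\tilde J^{-1}$ is positive definite.

The last $d$ rows of the identity $\tilde J^{-1}-J^{-1}=J^{-1}(J-\tilde J)\tilde J^{-1}$ read
$$\tilde\Pi-\Pi=\Pi(J-\tilde J)\tilde J^{-1}.$$
Therefore $|\tilde\theta_X-\theta_X|\le2|\tilde\Pi-\Pi|/|\Pi|\le2c^{-1}|J-\tilde J|$. ∎

**Lemma 3.** *Let $R\to\infty$. Let $g=g_{mn}$ be uniformly bounded vector functions with $12\operatorname{Cov}g(X)\to\Gamma$. Let $U_{mn}$ be $\mathcal T$-measurable random vectors with $U_{mn}\xrightarrow{d}U$. Then $(\mathbb Gg,U_{mn})\xrightarrow{d}(\xi,U)$, where $\xi\sim\mathcal N(0,\Gamma)$ is independent of $U$.*

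**Proof of Lemma 3.** We may assume $Fg=0$. By tightness of the laws $F$, $P(|X|>R)\to0$. Put
$$g_1(x)=\big\{g(x)-E[g(X)\mid|X|\le R]\big\}1\{|x|\le R\}.$$
Then $Fg_1=0$ and $E|\mathbb G(g-g_1)|^2=12F|g-g_1|^2\to0$.

Given $\mathcal T$, the observations in the ball $\{|x|\le R\}$ are i.i.d. with the conditional law of $X$ on that ball. Let $m_0$ and $n_0$ be their numbers in the two samples. Conditionally, $\mathbb Gg_1$ is a sum of independent centred terms bounded by $C(m\wedge n)^{-1/2}$, with covariance
$$\sigma_{mn}^{-2}\Big(\frac{m_0}{m^2}+\frac{n_0}{n^2}\Big)\operatorname{Cov}\big(g(X)\mid|X|\le R\big)\xrightarrow{p}\Gamma.$$
By Lindeberg's theorem, $E[\exp(is'\mathbb Gg_1)\mid\mathcal T]\xrightarrow{p}\exp(-s'\Gamma s/2)$. Multiply by $\exp(it'U_{mn})$ and take expectations. ∎

In the remaining lemmas, $F$ is fixed and $m/n$ tends to a positive constant.

**Lemma 4.** *Assume A1 and $|\rho(\theta,\vartheta)|=1$. Then either $\theta=\vartheta$, or the matrices $(-b,A)$ of $\theta$ and $\vartheta$ both have rank one and have the same range.*

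**Proof of Lemma 4.** Almost surely $r_\theta(X)=r_\vartheta(X)$, or almost surely $r_\theta(X)=1-r_\vartheta(X)$. For $F\otimes F$-almost all $(x,y)$, the difference $r_\theta(y)-r_\theta(x)$ is nonzero and has the sign of $q_\theta(y)-q_\theta(x)$. The same holds for $\vartheta$. By continuity, for one fixed choice of sign,
$$\pm\{q_\theta(y)-q_\theta(x)\}\{q_\vartheta(y)-q_\vartheta(x)\}\ge0\qquad\text{for all }x,y\in\operatorname{supp}F.$$

A Lebesgue density point $x$ of the support can be approached within the support from every limiting direction $v$. Thus $\pm\{v'\nabla q_\theta(x)\}\{v'\nabla q_\vartheta(x)\}\ge0$ for all $v$, and the two gradients are linearly dependent.

Let $l_1,\dots,l_d$ and $k_1,\dots,k_d$ be the rows of the matrices of $\theta$ and $\vartheta$, viewed as linear forms on $\mathbb R^{d+1}$. Each form $l_ik_j-l_jk_i$ vanishes at $e(x)$ for a set of $x$ of positive Lebesgue measure. It therefore vanishes identically.

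Suppose that two of the $k_i$, say $k_1$ and $k_2$, are linearly independent. Then $l_1k_2=l_2k_1$ forces $l_1=sk_1$ for a scalar $s$, and $l_jk_1=l_1k_j$ gives $l_j=sk_j$ for all $j$. The normalization gives $|s|=1$. Both $A$-blocks are nonzero and positive semidefinite, so $s=1$.

Otherwise the matrix of $\vartheta$ has range $\mathbb Ru$ for some $u$. The matrix of $\theta$ then maps every point outside a hyperplane into $\mathbb Ru$, so it has the same range. ∎

Put $K=\sum_{i=1}^mX_iX_i'$. By exchangeability, $E[K/\operatorname{tr}K]=mE\Psi(\sum_{i\ge2}|X_i|^2)$, and this matrix has trace one. So A3 implies
$$E[K/\operatorname{tr}K]\succeq cI_d.\tag{4}$$

**Lemma 5.** *Assume A1–A3 and let $L$ be slowly varying. Every subsequence has a further subsequence along which, in probability,*
$$\bar X,\bar Y\to0,\qquad S_X/\ell\to\Sigma,\qquad S_Y/\ell\to\Sigma,\qquad \max_i|X_i|^2/(m\ell)\to0.\tag{5}$$
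*Here $\Sigma$ is a fixed positive definite matrix, and the constants $\ell=\ell_m$ have a limit in $(0,\infty]$.*

**Proof of Lemma 5.** This is the classical truncation argument. Slow variation implies $t^2P(|X|>t)=o(L(t))$ and $E|X|<\infty$ [7, Section XVII.5]. So $\bar X,\bar Y\to0$.

Choose $a=a_m\to\infty$ with $a^2=mL(a)$, and put $\ell=L(a)$. Then $mP(|X|>\epsilon a)\to0$ for each $\epsilon>0$. This proves the last assertion of (5), and allows us to truncate both samples at $a$. Moreover,
$$\frac{E[|X|^41\{|X|\le a\}]}{m\ell^2}\le\epsilon^2+mP(|X|>\epsilon a).$$
By Chebyshev's inequality, $K/(m\ell)$, $S_X/\ell$ and $S_Y/\ell$ all differ by $o_p(1)$ from $E[XX'1\{|X|\le a\}]/\ell$. This matrix has trace one, so it converges to some $\Sigma$ along a further subsequence. By (4) and bounded convergence, $\Sigma\succeq cI_d$. ∎

**Lemma 6.** *Assume A1–A3. If $|\hat\rho|\xrightarrow{p}1$, then $L$ is slowly varying.*

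**Proof of Lemma 6.** O'Brien's theorem [16] states that i.i.d. positive variables $W_i$ satisfy $\max_{i\le m}W_i/\sum_{i\le m}W_i\xrightarrow{p}0$ if and only if $E[W_11\{W_1\le t\}]$ is slowly varying. It is therefore enough to show that every subsequence has a further one along which
$$\max_i|X_i|^2/\operatorname{tr}K\xrightarrow{p}0.\tag{6}$$
Choose the further subsequence so that $\theta_X$ and $\theta_Y$ converge in law.

*Step 1: removing the centring.* Write
$$A=S_X^{-1},\quad b=A\bar X,\quad B=K^{-1},\quad\beta=mB\bar X,\quad\gamma=\bar X'\beta.$$
From $S_X=K/m-\bar X\bar X'$ we obtain
$$mB\preceq A\preceq mB/(1-\gamma),\qquad b=\beta/(1-\gamma).\tag{7}$$
If $E|X|<\infty$, then $\bar X\to0$ and $mB=O_p(1)$, so $\gamma=o_p(1)$. If $X$ is symmetric, write $X_i=\varepsilon_iX_i^0$, with random signs independent of the $X_i^0$. The matrix $K$ does not involve the signs, so $E\gamma=d/m$. Again $\gamma=o_p(1)$.

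*Step 2: $B/\|B\|$ converges in probability to a fixed matrix $B_0$.* Fix $\vartheta$ in the support of the limit law of $\theta_Y$. The function $\rho$ is continuous by dominated convergence, and $\theta_X,\theta_Y$ are independent. By Lemma 1, $|\rho(\theta,\vartheta)|=1$ for every $\theta$ in the support of the limit law of $\theta_X$. We now apply Lemma 4.

If the matrix of $\vartheta$ has rank at least two, then $\theta_X\xrightarrow{p}\vartheta$. The $A$-block of $\vartheta$ is nonzero, so the claim follows from (7).

Otherwise this matrix has range $\mathbb Ru$, with $|u|=1$. For each unit vector $w\perp u$,
$$w'Aw+|w'b|=o_p(\|A\|+|b|).\tag{8}$$
We show that $w'Bw=o_p(\|B\|)$, which gives $B_0=uu'$. If $E|X|<\infty$, then $|b|=o_p(\|A\|)$, and (7) and (8) suffice.

If $X$ is symmetric, condition on the $X_i^0$. The vector $\beta=\sum_i\varepsilon_iBX_i^0$ has conditional mean zero and covariance $BKB=B$. Thus $|\beta|=O_p(\|B\|^{1/2})$, and (7) and (8) give
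$$m\,w'Bw+|w'\beta|=o_p(\tau),\qquad \tau=m\|B\|+\|B\|^{1/2}.\tag{9}$$
By the Paley–Zygmund inequality, $|w'\beta|^2\ge w'Bw/2$ with conditional probability at least $1/12$. Let $0<\epsilon<1$. On the event $\{w'Bw\ge\epsilon\|B\|\}$, the left side of (9) is therefore at least $\epsilon\tau/2$ with conditional probability at least $1/12$. So the probability of this event tends to zero.

*Step 3: $B_0$ is invertible.* Otherwise $\lambda_{\min}(B)/\|B\|\xrightarrow{p}0$. Since $1/\operatorname{tr}K\le\lambda_{\min}(B)$,
$$\frac B{\|B\|}\cdot\frac K{\operatorname{tr}K}=\frac{I_d}{\|B\|\operatorname{tr}K}\xrightarrow{p}0.$$
Bounded convergence gives $B_0E[K/\operatorname{tr}K]\to0$. As $\|B_0\|=1$, this contradicts (4). Hence
$$K/\operatorname{tr}K\xrightarrow{p}\Sigma:=B_0^{-1}/\operatorname{tr}B_0^{-1}\succ0.$$

*Step 4: deleting the largest observation.* Fix $\epsilon>0$. Let $\mathcal E$ be the set of $(m-1)$-tuples for which $\sum x_ix_i'/\sum|x_i|^2$ is farther than $\epsilon$ from $\Sigma$. Since $E[|X_m|^2/\operatorname{tr}K]=1/m$, Step 3 gives
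$$p_m:=P\{(X_1,\dots,X_{m-1})\in\mathcal E\}\to0.$$

Let $X_*$ be the observation of largest norm. The probability that the other $m-1$ observations form a tuple in $\mathcal E$ is
$$mE\big[1_{\mathcal E}(X_1,\dots,X_{m-1})\,U\big],\qquad U=P\Big(|X_m|>\max_{i<m}|X_i|\ \Big|\ X_1,\dots,X_{m-1}\Big).$$
The variable $U$ is the minimum of $m-1$ independent uniforms, so $EU^2=2/\{m(m+1)\}$. By the Cauchy–Schwarz inequality, the probability is at most $\sqrt{2p_m}\to0$.

Thus both $K$ and $K-X_*X_*'$, divided by their traces, converge to $\Sigma$. Subtraction gives
$$X_*X_*'=|X_*|^2\Sigma+o_p(\operatorname{tr}K).$$
Since $d\ge2$, we may evaluate these quadratic forms at a unit vector orthogonal to $X_*$. We get $\lambda_{\min}(\Sigma)|X_*|^2=o_p(\operatorname{tr}K)$, which is (6). ∎

For Theorem 3 we use local coordinates $\eta=(\mu,V)$, where $V$ is positive definite with trace $d$. A point $(A,b)\in\Theta$ with $A\succ0$ has coordinates $(A^{-1}b,\ dA/\operatorname{tr}A)$, which depend smoothly on it. Put
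$$p_\eta(x)=(x-\mu)'V(x-\mu),\qquad r_\eta(x)=F\{y:p_\eta(y)\le p_\eta(x)\},\qquad \eta_0=(0,I_d).$$
A dot denotes the gradient in $\eta$, taken within the affine space $\operatorname{tr}V=d$. The coordinates of $\theta_X$ and $\theta_Y$ are $\eta_X$ and $\eta_Y$.

**Lemma 7.** *Assume A1, A4 and $d\ge2$. On a ball around $\eta_0$, the gradient $\dot r_\eta(x)$ exists and is bounded and Lipschitz in $\eta$, uniformly in $x$. Moreover $F\dot r_\eta=0$, and $\Gamma=12F[\dot r_{\eta_0}\dot r_{\eta_0}']$ is positive definite.*

**Proof of Lemma 7.** Let $t=p_\eta(x)^{1/2}$ and $y_u=\mu+tV^{-1/2}u$ for $|u|=1$. For $t>0$, differentiating the integral of $f$ over the moving ellipsoid gives the boundary integral
$$\dot r_\eta(x)=\frac{t^{d-2}}{2\sqrt{\det V}}\int_{|u|=1}j_u\,f(y_u)\,du,\qquad j_u=\dot p_\eta(x)-\dot p_\eta(y_u).\tag{10}$$
Write $\partial$ for the total derivative in $\eta$, with $x$ and $u$ fixed. Near $\eta_0$,
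$$|j_u|\le Ct(1+t),\qquad|\partial t|+|\partial y_u|\le C(1+t),\qquad|\partial j_u|\le C(1+t)^2.$$
A4 then gives $f(y_u)+|\partial f(y_u)|\le C(1+t)^{-d}$. Consequently
$$|\dot r_\eta(x)|\le C\Big(\frac t{1+t}\Big)^{d-1},\qquad|\partial\dot r_\eta(x)|\le C\Big(\frac t{1+t}\Big)^{d-2}.$$

Where $\mu=x$, the gradient exists and is zero, because $r_\eta(x)\le Ct^d$. The first bound shows that the gradient is continuous there. A segment either lies in $\{\mu=x\}$ or meets that set at most once, so the second bound gives the Lipschitz property. Differentiating $Fr_\eta=1/2$ gives $F\dot r_\eta=0$.

Suppose that the derivative of $r_\eta(X)$ at $\eta_0$ in a direction $(\mu_1,V_1)$, with $\operatorname{tr}V_1=0$, vanishes almost surely. By (10) and continuity, on the open set $\{f>0\}\setminus\{0\}$ the polynomial $x'V_1x-2\mu_1'x$ equals its $f$-weighted average over the sphere of radius $|x|$. Hence $V_1x-\mu_1$ is parallel to $x$ on an open set, and so everywhere. Since $d\ge2$, this forces $\mu_1=0$ and makes $V_1$ a multiple of $I_d$. Thus $V_1=0$, and $\Gamma\succ0$. ∎

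**Lemma 8.** *Assume A1, $d\ge2$ and $E|X|^4=\infty$. Along any sequence satisfying (5) with $\Sigma=I_d$, we have $\sqrt m\,|\eta_X-\eta_Y|\xrightarrow{p}\infty$.*

**Proof of Lemma 8.** The samples are independent and $\eta_Y\xrightarrow{p}\eta_0$. So it suffices to show that $P(|\eta_X-\eta|\le k/\sqrt m)\to0$ for every $k>0$ and every deterministic sequence $\eta=(\mu,V)\to\eta_0$.

Put $v_i=V^{1/2}(X_i-\mu)$ and $T_i=v_iv_i'-|v_i|^2I_d/d$. Writing $\eta_X=(\bar X,V_X)$, we have $S_X=\kappa V_X^{-1}$, where $\kappa=d/\operatorname{tr}S_X^{-1}$ and $\kappa/\ell\xrightarrow{p}1$. If $|\eta_X-\eta|\le k/\sqrt m$ and $\kappa\le2\ell$, then
$$\frac1m\sum_iv_iv_i'=V^{1/2}\big[S_X+(\bar X-\mu)(\bar X-\mu)'\big]V^{1/2}=\kappa I_d+O(\ell/\sqrt m).$$
Taking traceless parts gives $|\sum_iT_i|\le\lambda:=C_k\ell\sqrt m$.

We have $|T_1|^2=(1-1/d)|v_1|^4\ge c|X_1|^4-C$, and $P(|T_2|\le C)\ge1/2$. It follows that
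$$E\big[|T_1-T_2|^2\wedge\lambda^2\big]\ge cE\big[|X|^4\wedge\lambda^2\big]-C.$$
Since $m/\lambda^2$ is bounded, (F4) reduces the lemma to
$$m\lambda^{-2}E\big[|X|^4\wedge\lambda^2\big]\to\infty.\tag{11}$$

If $\ell$ is bounded, (11) follows from $E|X|^4=\infty$. Let $\ell\to\infty$, and suppose the left side of (11) is bounded along a subsequence. Along it,
$$mP(|X|^2>\lambda)\le C,\qquad E\big[|X|^4\wedge\lambda^2\big]\le C\ell^2.$$
The observations with $|X_i|^2>\lambda$ number $O_p(1)$. By (5), they contribute $o_p(m\ell)$ to $\sum_i|X_i|^2$. For the others, the Cauchy–Schwarz inequality gives, for every $s>0$,
$$E\big[|X|^21\{|X|^2\le\lambda\}\big]\le s+C\ell\,P(|X|^2>s)^{1/2}.$$
Letting $m\to\infty$ and then $s\to\infty$ shows that they also contribute $o_p(m\ell)$. But (5) gives $\sum_i|X_i|^2/(m\ell)\xrightarrow{p}d$, a contradiction. ∎

### 5.2 Proofs of the theorems

**Proof of Theorem 1.** We have
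$$\rho(\theta,\vartheta)=12P\big\{q_\theta(X_2)\le q_\theta(X_1),\ q_\vartheta(X_3)\le q_\vartheta(X_1)\big\}-3.$$
For a law with a density, neither inequality is an equality with positive probability. By the portmanteau theorem, this expression is jointly continuous in $(\theta,\vartheta)$ and in $F$, for weak convergence among laws with densities. Thus $\rho$ converges uniformly on $\Theta^2$ to the continuous function $\rho_\infty$ defined by $F_\infty$.

The processes $W_{mn}(\theta)=\mathbb Gr_\theta$ have unit variance, and their paths are continuous by dominated convergence. Recall that $F(r_\theta-r_\vartheta)^2=\{1-\rho(\theta,\vartheta)\}/6$, and note that
$$|\mathbb Gg|\le\sqrt{12}\,\big\{|\sqrt m(F_m-F)g|+|\sqrt n(G_n-F)g|\big\}.$$
Lemma 1 and (F2) therefore show that the $W_{mn}$ are asymptotically equicontinuous, and hence tight in $C(\Theta)$.

By compactness, pass to a subsequence along which $(\theta_X,\theta_Y)\xrightarrow{d}(\theta_1,\theta_2)$. Take $R=(m\wedge n)^{1/8}$. By Lemma 2, $(\theta_X,\theta_Y)$ differs by $o_p(1)$ from a $\mathcal T$-measurable pair. Lemma 3, applied to finitely many of the functions $r_\theta$, identifies the joint limit:
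$$(W_{mn},\theta_X,\theta_Y)\xrightarrow{d}(W,\theta_1,\theta_2)\quad\text{in }C(\Theta)\times\Theta^2.$$
Here $W$ is a centred Gaussian process with covariance $\rho_\infty$, independent of $(\theta_1,\theta_2)$.

Evaluation is a continuous map on $C(\Theta)\times\Theta$. By (2) and Lemma 1,
$$(Z_1,Z_2,\hat\rho)\xrightarrow{d}\big(W(\theta_1),\,-W(\theta_2),\,\rho_\infty(\theta_1,\theta_2)\big).$$
Conditioning on $(\theta_1,\theta_2)$ gives the stated law. Corollary 1 follows, since every subsequential limit of $Z_1$ is standard normal. ∎

**Proof of Corollary 2.** We work with a subsequential limit from Theorem 1.

(i) We use an observation of Roberts [19]. Let $\xi_-$ and $\xi_+$ be the minimum and maximum of $\xi_1,\xi_2$. Then
$$1\{\xi_-^2\le t\}+1\{\xi_+^2\le t\}=1\{\xi_1^2\le t\}+1\{\xi_2^2\le t\}.$$
By symmetry, $\xi_-$ and $-\xi_+$ have the same law. Taking expectations gives $\xi_-^2\sim\chi_1^2$.

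(ii) Given $\varrho$, the probability that $\max(\xi_1^2,\xi_2^2)>z_\alpha^2$ equals $\alpha$ if $|\varrho|=1$, and exceeds $\alpha$ otherwise. It is at most $1-(1-\alpha)^2$, by Šidák's inequality $P(|\xi_1|\le z,|\xi_2|\le z)\ge P(|\xi_1|\le z)P(|\xi_2|\le z)$ for centred normal pairs [21].

(iii) The function $c_\alpha$ is continuous. Given $\varrho$, the variable $\max(\xi_1^2,\xi_2^2)$ has a continuous law and exceeds $c_\alpha(\varrho)$ with probability $\alpha$. The portmanteau theorem completes the proof. ∎

**Proof of Theorem 2.** In Theorem 1, $\xi_1+\xi_2$ has conditional variance $2(1-\varrho)$. So (c) is equivalent to $\hat\rho\xrightarrow{p}1$. Together with Corollary 1, (c) implies (a) and (b).

Statement (b) forces $P(\xi_1>0,\xi_2>0)=0$ for every subsequential limit. This requires $\varrho=1$ almost surely, so (b) implies (c).

By Corollary 2(ii), (a) implies $|\hat\rho|\xrightarrow{p}1$, and Lemma 6 then gives (d).

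Under (d), Lemma 5 shows that every subsequence has a further one along which $\theta_X$ and $\theta_Y$ converge to the same point of $\Theta$. By Lemma 1, $\hat\rho\xrightarrow{p}1$, which is (c).

The last assertion follows from Corollary 2(ii) and Lemma 6. ∎

**Proof of Theorem 3.** By Theorem 1,
$$Q(F_m,G_n)Q(G_n,F_m)-\tfrac14=\tfrac12\sigma_{mn}(Z_1+Z_2)+\sigma_{mn}^2Z_1Z_2=\tfrac12\sigma_{mn}(Z_1+Z_2)+O_p(m^{-1}).$$
It therefore suffices to treat the sum, for which (1) means $Z_1+Z_2=O_p(m^{-1/2})$.

If $L$ is not slowly varying, then $E|X|^4=\infty$, and (1) fails by Theorem 2. Assume now that $L$ is slowly varying. It is enough to prove each assertion along the subsequences of Lemma 5. Invertible linear maps preserve $Z_1$, $Z_2$, $\hat\rho$, A4 and finiteness of the fourth moment. So we may assume (5) with $\Sigma=I_d$.

Write $\eta_X-\eta_Y=\delta\omega$, with $\delta\ge0$ and $|\omega|=1$. Both $\eta_X$ and $\eta_Y$ tend to $\eta_0$. By Lemma 7, the coordinates of $\dot r_\eta-\dot r_{\eta_0}$ form polynomial classes and are bounded by $C|\eta-\eta_0|$. By (F2), $\mathbb G(\dot r_\eta-\dot r_{\eta_0})=o_p(1)$ uniformly on the segment from $\eta_Y$ to $\eta_X$. Integrating along this segment in (2) gives
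$$Z_1+Z_2=\delta\big\{\omega'\mathbb G\dot r_{\eta_0}+o_p(1)\big\}+O_p(m^{-1/2}).\tag{12}$$

If $E|X|^4<\infty$, the sample means and covariances are $\sqrt m$-consistent. Then $\delta=O_p(m^{-1/2})$, and (12) gives (1).

Let $E|X|^4=\infty$. By Lemma 8, $\sqrt m\,\delta\xrightarrow{p}\infty$. Choose $R\to\infty$ so slowly that $R^2m^{-1/2}=o_p(\delta)$. By Lemma 2, $\eta_X-\eta_Y$ differs by $o_p(\delta)$ from a $\mathcal T$-measurable vector. Hence $\omega$ differs by $o_p(1)$ from a $\mathcal T$-measurable unit vector.

Along any subsequence on which $\omega$ converges in law, Lemma 3 shows that $\mathbb G\dot r_{\eta_0}$ converges jointly with it to an independent $\mathcal N(0,\Gamma)$ vector. Since $\Gamma\succ0$, (12) yields
$$\frac{Z_1+Z_2}{\delta\,(\omega'\Gamma\omega)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

Finally, Lemmas 1 and 7 give, uniformly in $x$,
$$\hat r_{\theta_X}(x)-\hat r_{\theta_Y}(x)=\delta\big\{\omega'\dot r_{\eta_0}(x)+o_p(1)\big\}+O_p(m^{-1/2}).$$
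Squaring and averaging over the pooled sample, we obtain
$$2(1-\hat\rho)=\delta^2\big\{\omega'\Gamma\omega+o_p(1)\big\}.\tag{13}$$
This proves (3). In particular $\sqrt m\,|Z_1+Z_2|\xrightarrow{p}\infty$, so (1) fails. ∎

The independence of bulk and tail in Lemma 3 is in the same spirit as the known independence of the empirical process and its local Poisson limit [8].
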